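\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Survival selection and mediator processes - A complete criterion for when survival alone can produce an association with treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a survival trial a mediator can only be measured in patients who are still alive, so its association with treatment may be an artefact of selection. This is known not to happen under an additive hazard model in which treatment has the same effect on every patient. We determine exactly what survival can produce when that assumption is dropped. The mediator is an arbitrary process, and unmeasured confounding of mediator and outcome is unrestricted. The individual hazard differences are only required to lie between given bounds, which may be infinite.

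We give an explicit family of inequalities, indexed by rules that keep guessing a patient's treatment during follow-up. Survival alone can explain the data if and only if all of them hold. The largest violation equals the smallest proportion of patients for whom that explanation must fail. With infinite bounds and equal allocation, the criterion is that nobody who watches the mediator can name the treatment before the patient dies with probability above one half. The proof constructs a single explanation that is least favourable for all these comparisons at once. We obtain the exact set of treatment effect curves that are compatible with a trial, a description of what the Cox model can produce, and confidence bounds that are valid at every sample size. Examples show that separate analyses at each time point can all miss an effect that is present in nearly every patient.
\end{abstract}

\section{Introduction}
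Clinical trials with a time-to-event outcome usually record biomarkers at repeated visits, and these are the natural material for studying how a treatment acts. Dynamic path analysis \cite{fosen} does so by regressing, at each time, the mediator on treatment and the occurrence of the event on both. The regressions can only be run among survivors, and the survivors of the two arms need not be comparable. Before asking how much of an effect is mediated, one therefore has to answer a more basic question: `Did treatment change the mediator, or did it only change who was left to be measured?'

Strohmaier and co-authors \cite{strohmaier} showed that the second possibility is excluded when a linear structural model is combined with an additive hazard without interactions. Independent variables then remain independent among survivors. In particular, a treatment-mediator coefficient that changes over time reflects a real change. They also pointed out that this protection is lost in the Cox model; see also \cite{cook,subtleties}. Their argument underlies the later causal formulation of dynamic path analysis \cite{aalen2020}, and the same factorisation is used for Mendelian randomisation in \cite{vansteelandt} and for other post-treatment events in \cite{piccininni}. However, the hazard difference has to be the same for all patients, whatever their unmeasured characteristics. Post and co-authors \cite{post} show that selection returns once it varies.

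A second tradition avoids hazard models and derives bounds. Zhang and Rubin \cite{zhang} and Lee \cite{lee} bound the effect on a variable that is truncated by death or selection. Yang and Small \cite{yang} tighten such bounds using later survival, and Smith and VanderWeele \cite{smith} bound selection bias in terms of sensitivity parameters. Closest to our question are the envelope inequalities of Pearl \cite{pearl}, Manski \cite{manski} and Kitagawa \cite{kitagawa}, and the sharp bounds of Kwon and Roth \cite{kwon} on the proportion of individuals who are affected. These results concern a variable measured once. They do not use the fact that one population has to account for all visits together, nor do they limit how fast selection can act. To our knowledge no necessary and sufficient condition has been available for a mediator process.

In this paper we give such a condition. It covers a scale of assumptions that runs from a common hazard difference, through bounded heterogeneity or a treatment that harms nobody, to no assumption at all. The condition is expressed through a guessing game that can be evaluated on the observed data. Its necessity is a short calculation. The main work is to show that nothing else can be learned: whenever the game cannot be won, some population with no treatment effect on the mediator reproduces the whole trial. We build this population backwards in time by repeatedly clipping a likelihood ratio. Clipping, and the idea of a pair of distributions that is least favourable for all tests at once, come from the robust testing theory of Huber \cite{huber} and Huber and Strassen \cite{huberstrassen}. There the two distributions range over separate sets, whereas here a constraint ties them together at every time. When every bound is zero or infinite, the trial problem reduces to a coupling problem of the type treated by Strassen \cite{strassen}.

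The paper is organised as follows. Section \ref{model} describes the setting. Section \ref{collider} starts with a single time point, then states the general results and relates them to dynamic path analysis and to the Cox model. Section \ref{examples} contains two worked examples, and Section \ref{discussion} a discussion. The proofs are collected in an appendix.

\section{A trial with a mediator process}\label{model}
\subsection{Observed data}
Let $A\in\{0,1\}$ be the treatment and $[0,\tau]$ the study period. The event time $T$ takes values in $(0,\tau]\cup\{\infty\}$, where $\infty$ stands for being alive at $\tau$. We speak of death, but $T$ may be the time of leaving observation for any reason.

The mediator $M(s)\in\mathbb R^p$ is recorded at those times $s<T$ that belong to a fixed countable set $\mathcal V\subset[0,\tau]$. This may be a finite visit schedule, or all rational times if the mediator is monitored continuously. Write $\bar M_t=(M(s):s\in\mathcal V,\ s\le t)$. The distribution $P_a$ of a patient's record in arm $a$ is determined by the measures
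\[
\mu^a_t(B)=P_a(\bar M_t\in B,\ T>t),\qquad 0\le t\le\tau .
\]
We place no restriction on $P_0$ and $P_1$, and regard them as known until Section \ref{estimation}.

\subsection{Patient types}
The \emph{type} of a patient is $(M^0,M^1,V^0,V^1)$. Here $M^a$ is the mediator path that the patient follows under treatment $a$ for as long as he or she lives. The function $V^a$ is the patient's own survival function under that treatment. It is non-increasing and right-continuous with values in $[0,1]$, and $V^a_0=1$. A \emph{model for the trial} is a distribution of types such that
\begin{align}\label{fit}
E\big[V^a_t\,I(\bar M^a_t\in B)\big]=\mu^a_t(B)\qquad\text{for all }t\text{ and }B,
\end{align}
for $a=0,1$. Randomisation enters through the use of one distribution for both arms.

The four components may depend on each other in any way. For instance, in a structural model whose hazard depends on the mediator history and on unmeasured processes, with feedback between them, the type is obtained by fixing all sources of randomness other than the one that triggers the event.

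\subsection{Explanation by survival alone}
For $a=0,1$, let $\delta_a$ be either a non-negative integrable function on $[0,\tau]$ or identically $\infty$. It bounds the amount by which a patient's hazard $\alpha^a$ under treatment $a$ may exceed the same patient's hazard under the other treatment:
\[
-\delta_0(t)\le \alpha^1(t)-\alpha^0(t)\le\delta_1(t).
\]
The level of the hazard is not restricted. To allow jumps in the survival functions, we write the bounds as
\begin{align}\label{band}
V^{1-a}_t\,V^a_s\le \exp\Big(\int_s^t\delta_a(u)\,\mathrm du\Big)V^a_t\,V^{1-a}_s\qquad (s<t),
\end{align}
for each $a$ with finite $\delta_a$. Thus $(\delta_0,\delta_1)=(\infty,0)$ says that treatment raises nobody's hazard, and $(\infty,\infty)$ says nothing. Intervals that do not contain zero are treated in Section \ref{dpa}.

A type is called \emph{null} if $M^0=M^1$ and \eqref{band} holds. We say that \emph{survival alone explains the trial} if there is a model for the trial in which almost all types are null.

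\section{The survival collider without additivity}\label{collider}
\subsection{A single time point}
Suppose first that both bounds are infinite and that we only look at the survivors at one time $t$. Let $p^0$ and $p^1$ be densities of $\mu^0_t$ and $\mu^1_t$. If $M^0=M^1$, their common distribution dominates both measures, by \eqref{fit}. Hence
\begin{align}\label{envelope}
\int\max(p^0,p^1)\le1 .
\end{align}
Conversely, if \eqref{envelope} holds, we can take a probability density $q\ge\max(p^0,p^1)$ and put $V^a_t=p^a/q$. This is the known envelope inequality \cite{pearl,manski,kitagawa}.

With equal allocation, the left side of \eqref{envelope} is twice the probability that a patient is alive at $t$ and that the best guess of the treatment from $\bar M_t$ is correct. This reading extends to processes.

\subsection{Guessing the treatment during follow-up}
An observer follows a patient without knowing the treatment. At each time the observer guesses $0$, guesses $1$, or abstains, which we denote by $*$.

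Formally, a \emph{rule} $G$ consists of a grid $0=t_0<\dots<t_K=\tau$ and measurable functions $G_k(\bar M_{t_k})\in\{0,1,*\}$, $k=0,\dots,K$. We put $G(t)=G_k$ for $t_k<t\le t_{k+1}$ and $G(\infty)=G_K$. If $\delta_a=\infty$, we require that the guess $a$ is never withdrawn once it has been made. The \emph{risk} of the rule in arm $a$ is
\begin{align}\label{risk}
r_a(G)=E_a\left[I\big(G(T)\ne a\big)\exp\Big(\int_{\{s\le T\wedge\tau:\ G(s)=a\}}\delta_a(s)\,\mathrm ds\Big)\right].
\end{align}
So the observer is charged for not holding the right guess when the patient leaves, and the charge is larger if the right guess was held earlier and then given up. If $\delta_a=\infty$, the set of integration is empty whenever a charge is made, and the weight is 1. For $w_0,w_1>0$ define
\[
\rho(w_0,w_1)=\inf_G\{w_0r_0(G)+w_1r_1(G)\},\qquad \pi=1-\rho(1,1).
\]
A constant guess has $r_0+r_1=1$, so $0\le\pi\le1$. These quantities depend only on the observed distributions and on the bounds.

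\begin{thm}\label{main}
In every model for the trial the proportion of types that are not null is at least $\pi$, and in some model it equals $\pi$. In particular, survival alone explains the trial if and only if
\begin{align}\label{criterion}
r_0(G)+r_1(G)\ge1\qquad\text{for every rule }G .
\end{align}
\end{thm}

The theorem follows from a stronger one, in which the arms may differ at baseline. Call $(Q_0,Q_1)$ an \emph{explanation} if both are distributions on null types and \eqref{fit} holds for arm $a$ under $Q_a$. Write $\|w_0Q_0\wedge w_1Q_1\|$ for the total mass of the largest measure below both $w_0Q_0$ and $w_1Q_1$. The larger this overlap, the less baseline imbalance the explanation uses.

\begin{thm}\label{least}
There is an explanation $(Q_0^*,Q_1^*)$ such that, for every explanation $(Q_0,Q_1)$ and all $w_0,w_1>0$,
\begin{align}\label{overlap}
\|w_0Q_0\wedge w_1Q_1\|\le\rho(w_0,w_1)=\|w_0Q_0^*\wedge w_1Q_1^*\| .
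\end{align}
\end{thm}

The pair $(Q_0^*,Q_1^*)$ does not depend on the weights. It is thus the least informative explanation in the sense of Blackwell \cite{blackwell}, and represents the part of the association that survival cannot remove.

This also settles the corresponding question for observational studies. Suppose that baseline confounding is limited by $Q_1\le\kappa Q_0$ and $Q_0\le\kappa Q_1$, in the manner of \cite{tan}. These inequalities hold exactly when $\|\kappa Q_0\wedge Q_1\|=\|Q_0\wedge\kappa Q_1\|=1$. So such confounding and survival can jointly explain the data if and only if $\rho(\kappa,1)=\rho(1,\kappa)=1$.

\subsection{Relation to dynamic path analysis}\label{dpa}
When both bounds are infinite, a rule waits until a stopping time $\sigma$ of the mediator history and then makes a final guess $\widehat A$. The next result uses this to decide whether an effect on the mediator, or a change in that effect, is real.

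\begin{cor}\label{change}
\begin{enumerate}
\item[(a)] Among all joint distributions of a patient's two potential records with marginals $P_0$ and $P_1$, the smallest probability that $M^0(s)\ne M^1(s)$ at some recorded time $s<T^0\wedge T^1$ is
\begin{align}\label{stop}
\sup_{\sigma,\widehat A}\big\{P_0(\sigma<T,\widehat A=0)+P_1(\sigma<T,\widehat A=1)\big\}-1 .
\end{align}
The supremum is over stopping times with finitely many values and guesses based on $\bar M_\sigma$.
\item[(b)] Let $s_0\in\mathcal V$. The smallest probability that the individual effect $M^1(s)-M^0(s)$ is not constant over the recorded times in $[s_0,T^0\wedge T^1)$ is \eqref{stop}, computed for the process $M(s)-M(s_0)$, $s\ge s_0$.
\item[(c)] Let the bounds be arbitrary and let $b$ be a function. There is a model for the trial in which all patients satisfy \eqref{band} and $M^1(s)=M^0(s)+b(s)$ if and only if \eqref{criterion} holds for the residual process $M(s)-b(s)A$.
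\end{enumerate}
\end{cor}

With equal allocation, (a) says that survival alone explains the trial exactly when no observer can name the treatment before the patient dies with probability above one half. Part (c) gives the exact identified set of the treatment-mediator coefficient of dynamic path analysis.

Suppose now that $l(t)\le\alpha^1(t)-\alpha^0(t)\le u(t)$ for all patients, with integrable $l$ and $u$ of any sign. Let $d(t)$ be the point of $[l(t),u(t)]$ nearest to zero, with positive and negative parts $d^+$ and $d^-$. Since hazards are non-negative, $\alpha^1\ge d^+$ and $\alpha^0\ge d^-$. We remove these known parts by multiplying $V^1_t$ and $\mu^1_t$ by $\exp\int_0^td^+$, and $V^0_t$ and $\mu^0_t$ by $\exp\int_0^td^-$. This gives a one-to-one correspondence with types that satisfy \eqref{band} for $\delta_1=u-d$ and $\delta_0=d-l$. So (c) applies to the adjusted measures. If they no longer come from a distribution of records, no such model exists.

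In the model of \cite{strohmaier} the hazard difference is a fixed function, the sum of the direct and the indirect effect. Then $l=u$ and $\delta_0=\delta_1=0$, so the adjusted survival functions of each patient coincide. The residual process therefore has the same distribution among the survivors of both arms. Their conclusion about the treatment-mediator coefficient is thus the case of an interval of width zero.

\subsection{What the Cox model can produce}
By a \emph{null Cox model} with hazard ratio $\psi$ we mean a distribution of types with $M^0=M^1$ and $V^1=(V^0)^\psi$. This includes hazards $\lambda(t)\psi^A\exp\{\beta M(t)+U(t)\}$ where the unmeasured process $U$ is unaffected by treatment and may depend on $M$. We label the arms so that $\psi<1$.

\begin{prop}\label{cox}
\begin{enumerate}
\item[(a)] The pair $(P_0,P_1)$ is a limit in total variation of trials generated by null Cox models with hazard ratios in $(0,1)$ if and only if $\mu^0_t\le\mu^1_t$ for all $t$.
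\item[(b)] Fix $\psi\in(0,1)$ and $t>0$. Some null Cox model with hazard ratio $\psi$ reproduces $\mu^0_t$ and $\mu^1_t$ if and only if $L=\mathrm d\mu^1_t/\mathrm d\mu^0_t$ exists, $L\ge1$, and
\[
\int L^{1/(1-\psi)}\,\mathrm d\mu^0_t\le1 .
\]
\end{enumerate}
\end{prop}

The proof shows that the condition in (a) is \eqref{criterion} for the bounds $(\infty,0)$. So, with an unknown hazard ratio, proportional hazards give no more protection against selection than the assumption that treatment harms nobody.

\subsection{Estimation}\label{estimation}
For a given rule, \eqref{risk} is the mean of an observed variable with values in $[0,C]$. Here $C$ is the largest of 1 and the numbers $\exp\int_0^\tau\delta_a$ for finite $\delta_a$. Suppose we have $n_a$ independent complete records from arm $a$, and let $\hat r_a$ be the sample mean. Let $G^{(1)},G^{(2)},\dots$ be rules that are fixed in advance or fitted to separate data. For $0<\varepsilon<1$ put
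\[
\hat\pi=\sup_j\left\{1-\hat r_0(G^{(j)})-\hat r_1(G^{(j)})-C\sqrt{\frac12\Big(\frac1{n_0}+\frac1{n_1}\Big)\log\frac{j(j+1)}{\varepsilon}}\right\}.
\]

\begin{prop}\label{conf}
For all $P_0,P_1,n_0,n_1$ we have $P(\hat\pi\le\pi)\ge1-\varepsilon$. There is a sequence of rules, not depending on $P_0$ and $P_1$, for which $\hat\pi\to\pi$ in probability as $n_0,n_1\to\infty$.
\end{prop}

Rejecting when $\hat\pi>0$ is therefore a test of level $\varepsilon$. With that sequence it is consistent against every distribution that survival alone cannot explain. Inverting the test in Corollary \ref{change}(c) gives a confidence set for the whole curve $b$. A working model may be used to choose the rules, and its misspecification can only cost power.

\section{Worked examples}\label{examples}
\subsection{Separate time points compared to the whole process}
Let there be visits at times $1,\dots,K$ and let $\tau=K+1$. In both arms let $J$ be uniform on $\{0,\dots,K\}$ and $T=J+1/2$. The mediator is $M(k)=2A-1$ if $k=J$, and $M(k)=0$ otherwise. It thus reveals the treatment at the last visit before death.

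At visit $k$ the left side of \eqref{envelope} is
\[
P(J>k)+2P(J=k)=\frac{K-k+2}{K+1}\le1,
\]
and it does not increase between visits. Hence the survivors at every single time, with their complete histories, are compatible with no effect on the mediator.

An observer who waits for a non-zero value, however, succeeds with probability $K/(K+1)$. By Corollary \ref{change}(a), treatment changes the mediator in at least a proportion $(K-1)/(K+1)$ of the patients. The gap between the separate analyses and Theorem \ref{main} can thus be arbitrarily close to 1. The reason is that each separate analysis uses the same early deaths to explain a different part of the association.

\subsection{A mediator that diffuses}
Let $M(t)=W(t)+\theta At$ be monitored continuously, where $W$ is a standard Brownian motion and $\theta\ne0$. In the observed data let $T$ have constant hazard $\lambda>0$ in both arms, independently of $M$. Nothing in these data suggests selection, but selection on unmeasured factors is not excluded. We take constant bounds $\delta_0=\delta_1=\delta$.

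\begin{prop}\label{brown}
For $0\le\delta\le2\lambda$, let $\gamma$ be the positive root of $\theta^2\gamma(\gamma+1)=2(\delta\gamma+\lambda)$ and put $c_\delta=1/(1+2\gamma)$. Then
\[
c_\delta(1-e^{-\lambda\tau})\le\pi\le c_\delta .
\]
For $\delta=\infty$,
\[
\lim_{\tau\to\infty}\pi=\sqrt{(1+c_0)^{1+c_0}(1-c_0)^{1-c_0}}-1 .
\]
\end{prop}

For $\theta^2=\lambda$ and long follow-up this gives the following values.
\begin{center}
\begin{tabular}{lcccc}
\hline
Bound $\delta$ & $0$ & $\lambda$ & $2\lambda$ & $\infty$\\
Smallest proportion of non-null types & $0.333$ & $0.200$ & $0.123$ & $0.058$\\
\hline
\end{tabular}
\end{center}
When $c_0$ is small, unrestricted selection reduces the proportion from $c_0$ to about $c_0^2/2$. It can then account for most of the association, but never for all of it.

\section{Discussion}\label{discussion}
We have characterised the associations between treatment and a mediator process that survival can produce under given bounds on the individual hazard differences. The characterisation needs no model for the mediator and no assumption about unmeasured risk factors. It is complete, since any distribution that passes it is generated by some population of null types. An analyst who finds a treatment-mediator coefficient that changes over time can therefore ask how much heterogeneity in the hazard difference is needed before a constant coefficient becomes compatible with the data.

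Some limits should be kept in mind. The results concern the arrow from treatment to mediator. The arrow from mediator to outcome, and hence the indirect effect, needs further assumptions. With finite bounds, $\pi$ counts patients whose mediator is affected together with patients who violate the bounds. The least favourable explanation may use individual survival functions with jumps, so a bound on the level of the hazard could strengthen the conclusions. Finally, for a Cox model with a known hazard ratio we have a complete answer only at a single time point. The corresponding problem for the whole process remains open, as does the case of more than two arms.

\appendix
\section*{APPENDIX: Construction of the least favourable explanation}
\section{Notation}
For a grid $0=t_0<\dots<t_K=\tau$ put
\[
\Gamma_{a,k}=\exp\int_{t_k}^{t_{k+1}}\delta_a(s)\,\mathrm ds\in[1,\infty].
\]
Given a rule on this grid and a mediator path $m$, let $g_0,\dots,g_K$ be the guesses along $m$, and let
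\[
S_{a,k}=\prod_{j<k:\ g_j=a}\Gamma_{a,j}.
\]
By the definition of a rule, $S_{a,k}$ is finite whenever $g_k\ne a$. For a survival function $v$ write $v_k=v_{t_k}$ and $v_{K+1}=0$, and define
\[
\ell_a(m,v)=\sum_{k:\ g_k\ne a}S_{a,k}\,(v_k-v_{k+1})\ge0 .
\]
Both $g_k$ and $S_{a,k}$ are functions of the history at $t_k$. Therefore, under any distribution of types that satisfies \eqref{fit} for arm $a$,
\begin{align}\label{average}
r_a(G)=E\big[\ell_a(M^a,V^a)\big].
\end{align}
For a finite family $x=(x_i)$ of points $x_i=(x_i^0,x_i^1)\in(0,\infty)^2$ we write
\[
O_x(w_0,w_1)=\sum_i\min(w_0x_i^0,\,w_1x_i^1),
\]
where one of the two weights may be infinite.

\section*{Proofs}
\begin{proof}[Proof of Theorem \ref{least}]
We first prove the inequality in \eqref{overlap}. We then construct an explanation for a finite version of the problem, and finally pass to the limit.

\begin{lem}\label{individual}
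For every rule and every null type, with mediator path $m$, we have $\ell_0(m,V^0)+\ell_1(m,V^1)\ge1$.
\end{lem}
\begin{proof}
Write $v^a_k=V^a_{t_k}$, and let $z_k$ be the sum of the terms with index $k$ in $\ell_0+\ell_1$. Let $k^*$ be the first index at which the guess is an arm with an infinite bound, or $K$ if there is none. For $k\le k^*$ both $S_{a,k}$ are finite. Put $u_k=\min_aS_{a,k}v^a_k$, so that $u_0=1$.

We claim that $z_k\ge u_k-u_{k+1}$ for $k<k^*$. If $g_k=*$, the weights do not change, and the decrease of the minimum is at most the sum of the two decreases, which is $z_k$. Now let $g_k=0$. We may assume $u_k>0$. With $q=v^1_{k+1}/v^1_k$, condition \eqref{band} gives $\Gamma_{0,k}v^0_{k+1}\ge qv^0_k$. Hence $u_{k+1}\ge qu_k$, and
\[
u_k-u_{k+1}\le(1-q)u_k\le(1-q)S_{1,k}v^1_k=z_k .
\]
The case $g_k=1$ is symmetric.

From $k^*$ on the guess does not change. Choose an arm $a\ne g_{k^*}$. Its terms with $k\ge k^*$ sum to $S_{a,k^*}v^a_{k^*}\ge u_{k^*}$. Adding up gives $\sum_kz_k\ge u_0=1$.
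\end{proof}

Let $(Q_0,Q_1)$ be an explanation, with densities $q_0,q_1$ with respect to $\nu=Q_0+Q_1$. By \eqref{average} and Lemma \ref{individual},
\[
w_0r_0(G)+w_1r_1(G)=\int(w_0q_0\ell_0+w_1q_1\ell_1)\,\mathrm d\nu\ge\int\min(w_0q_0,w_1q_1)\,\mathrm d\nu .
\]
This is the inequality in \eqref{overlap}.

The next lemma is one backward step of the construction. The point $x_i$ holds the masses of a group of patients who survive an interval in the two arms, and $e$ holds the masses who die in it. The deaths are handed back so as to make the arms as similar as possible.

\begin{lem}\label{clip}
Let $x_1,\dots,x_N$ and $e$ lie in $(0,\infty)^2$, and let $\Gamma_0,\Gamma_1\in[1,\infty]$. There is a family $y$ in $(0,\infty)^2$, consisting of $y_1,\dots,y_N$ and at most one further point, with the following properties.
\begin{enumerate}
\item[(i)] $x^a_i\le y^a_i\le\Gamma_ax^a_i$ for $i\le N$ and $a=0,1$.
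\item[(ii)] The points of $y$ sum to $e+\sum_ix_i$.
\item[(iii)] For all finite $w_0,w_1>0$, the number $O_y(w_0,w_1)$ equals one of
\[
w_1e^1+O_x(\Gamma_0w_0,w_1),\qquad w_0e^0+O_x(w_0,\Gamma_1w_1),\qquad w_0e^0+w_1e^1+O_x(w_0,w_1).
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $c>0$ put
\[
y^0_i(c)=\max\{x^0_i,\min(x^1_i/c,\ \Gamma_0x^0_i)\},\qquad
y^1_i(c)=\max\{x^1_i,\min(cx^0_i,\ \Gamma_1x^1_i)\},
\]
and let $f_a(c)=e^a-\sum_i\{y^a_i(c)-x^a_i\}$ be the mass left over. Both $f_a$ are continuous and at most $e^a$. Moreover $f_0(c)=e^0$ for large $c$, and $f_1(c)=e^1$ for small $c$. So $cf_0(c)^+-f_1(c)^+$ is negative for small $c$ and positive for large $c$, and it has a zero $c^*$. There are two cases.

If $f_0(c^*)>0$, then $f_1(c^*)=c^*f_0(c^*)$. We put $c_0=c_1=c^*$ and take $(f_0(c^*),f_1(c^*))$ as the further point.

Otherwise $f_0(c^*)\le0$ and $f_1(c^*)\le0$. We choose $c_0\ge c^*$ with $f_0(c_0)=0$ and $c_1\le c^*$ with $f_1(c_1)=0$, and take no further point.

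In both cases $c_1\le c_0$, and we set $y_i=(y^0_i(c_0),y^1_i(c_1))$. Properties (i) and (ii) are immediate. Write $R_i=x^1_i/x^0_i$. Coordinate 0 is raised only if $R_i>c_0$, and then the ratio $y_i^1/y_i^0$ stays at least $c_0$. Coordinate 1 is raised only if $R_i<c_1$, and then the ratio stays at most $c_1$.

For (iii) put $\kappa=w_0/w_1$, and suppose first that $\kappa\ge c_0$. Then
\begin{align}\label{identity}
\min(\kappa y^0_i,\,y^1_i)=(y^1_i-x^1_i)+\min(\kappa\Gamma_0x^0_i,\,x^1_i).
\end{align}
Indeed, if $R_i\le c_0$, both sides equal $y^1_i$. If $R_i>c_0$, then $y^1_i=x^1_i$ and $y^0_i=\min(x^1_i/c_0,\Gamma_0x^0_i)$, and \eqref{identity} follows from $\kappa/c_0\ge1$. The further point, if present, has ratio $c_0\le\kappa$, so for it the minimum is its coordinate 1. Summing and using (ii) gives the first expression in (iii). By symmetry, $\kappa\le c_1$ gives the second.

Finally let $c_1<\kappa<c_0$. Then there is no further point. If $R_i>c_0$, the minimum is attained in coordinate 0 for both $x_i$ and $y_i$, and these coordinates are raised by $e^0$ in total. If $R_i<c_1$, the same holds for coordinate 1 and $e^1$. The other points are unchanged. This gives the third expression.
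\end{proof}

\emph{The finite problem.} Fix a grid and suppose that the mediator history at each $t_k$ has finitely many possible values. These histories $h$ form a forest with levels $0,\dots,K$. Let $p^a(h)$ be the probability in arm $a$ of being alive at $t_k$ with history $h$. Let
\[
e^a(h)=p^a(h)-\sum_{h'}p^a(h')
\]
be the probability that the record ends at $h$, where $h'$ runs over the children of $h$. For now we assume that all $e^a(h)$ are positive.

At level $K$ put $F_h(w_0,w_1)=\min_aw_ap^a(h)$. At level $k<K$ put
\begin{align}\label{bellman}
F_h(w_0,w_1)=\min\begin{cases}
w_1e^1(h)+\sum_{h'}F_{h'}(\Gamma_{0,k}w_0,\,w_1),\\[2pt]
w_0e^0(h)+\sum_{h'}F_{h'}(w_0,\,\Gamma_{1,k}w_1),\\[2pt]
w_0e^0(h)+w_1e^1(h)+\sum_{h'}F_{h'}(w_0,w_1).
\end{cases}
\end{align}
If $\Gamma_{0,k}=\infty$, the first line is read as $w_1p^1(h)$. If $\Gamma_{1,k}=\infty$, the second is read as $w_0p^0(h)$.

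The three lines are the remaining weighted risks after guessing 0, guessing 1 and abstaining at $h$. Start at the roots with weights $(w_0,w_1)$, always choose a minimising line, and update the weights as indicated. The weights are then functions of the history, so this defines a rule $G$, and
\begin{align}\label{attained}
w_0r_0(G)+w_1r_1(G)=\sum_{h\text{ a root}}F_h(w_0,w_1).
\end{align}

We now attach to each $h$ a family of points $y(h)$ that sums to $p(h)$ and satisfies $O_{y(h)}\ge F_h$ for all finite positive weights. At level $K$ we take the single point $p(h)$. At level $k<K$ we let $x$ be the union of the families of the children, and apply Lemma \ref{clip} with $e=e(h)$ and $\Gamma_a=\Gamma_{a,k}$. The sum is correct by (ii). By induction, each expression in (iii) is at least the corresponding line of \eqref{bellman}. For an infinite factor this holds because $w_1e^1+O_x(\infty,w_1)=w_1p^1(h)$, and likewise for the other arm. Hence $O_{y(h)}\ge F_h$.

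Each point at a root can be traced through successive levels to the history $h$, of level $j$ say, at which it was created. This gives points $\xi_0\ge\xi_1\ge\dots\ge\xi_j$ in $(0,\infty)^2$. We associate a type with it. The mediator follows $h$ under both treatments and is continued arbitrarily, and
\[
V^a_{t_k}=\xi^a_k/\xi^a_0\quad(k\le j),\qquad V^a_{t_k}=0\quad(k>j).
\]
Condition \eqref{band} holds for grid points $s<t$. For $t\le t_j$ it follows from (i) by multiplication, and for $t>t_j$ both sides vanish. Let $Q_a$ give this type the mass $\xi^a_0$. Since $y(h)$ sums to $p(h)$ for every $h$, the measure $Q_a$ is a probability distribution and satisfies \eqref{fit} on the grid. Furthermore,
\begin{align}\label{finite}
\|w_0Q_0\wedge w_1Q_1\|\ge\sum_{h\text{ a root}}O_{y(h)}(w_0,w_1)\ge\sum_{h\text{ a root}}F_h(w_0,w_1).
\end{align}

\emph{Passage to the limit.} By a Borel isomorphism we identify $\mathbb R^p$ with $\{0,1\}^{\mathbb N}$, so that a mediator value is a sequence of digits. Let $D$ be a countable dense subset of $[0,\tau]$ containing $\mathcal V$, $0$ and $\tau$. Let $D_n$ be finite grids that increase to $D$. At stage $n$ we use the grid $D_n$ and keep the first $n$ digits of $M(s)$ for $s\in\mathcal V\cap D_n$.

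There are finitely many rules at each stage. Let $\rho'(w_0,w_1)$ be the infimum of $w_0r_0+w_1r_1$ over the rules of all stages. Clearly $\rho'\ge\rho$.

If the forest at stage $n$ has $N_n$ histories, we replace $e^a(h)$ by
\[
(1-1/n)\,e^a(h)+1/(nN_n)>0,
\]
and change $p^a(h)$ accordingly. Risks are linear in the $e^a(h)$ with non-negative coefficients, so each new risk is at least $1-1/n$ times the old one. By \eqref{attained} and \eqref{finite}, the finite construction gives $Q_0^n$ and $Q_1^n$ with
\begin{align}\label{stage}
\|w_0Q^n_0\wedge w_1Q^n_1\|\ge(1-1/n)\,\rho'(w_0,w_1)\qquad\text{for all }w_0,w_1>0 .
\end{align}

Set the unused digits to zero and keep $V^a$ constant between grid points. Then $Q^n_a$ is a distribution on the compact metrisable space
\[
\Omega=(\{0,1\}^{\mathbb N})^{\mathcal V}\times[0,1]^D\times[0,1]^D .
\]
Along a subsequence, $Q^n_0$ and $Q^n_1$ converge weakly to limits $Q_0$ and $Q_1$. These have three properties.

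First, $V^a_0=1$, monotonicity and \eqref{band} hold on $D$ almost surely under both limits. For each pair of times these are closed conditions that hold for all large $n$.

Second, let $t\in D$, and let $g$ be a function of finitely many digits of $\bar M_t$. Then $V^a_tg$ is continuous on $\Omega$, and its integral under $Q^n_a$ converges to $\int g\,\mathrm d\mu^a_t$. So \eqref{fit} holds under $Q_a$ for $t\in D$.

Third, the overlap is the infimum of $w_0\int\phi\,\mathrm dQ_0+w_1\int(1-\phi)\,\mathrm dQ_1$ over continuous $\phi:\Omega\to[0,1]$. It is therefore upper semicontinuous, and \eqref{stage} gives $\|w_0Q_0\wedge w_1Q_1\|\ge\rho'(w_0,w_1)$ for all weights.

It remains to make the survival functions right-continuous. Under $Q_a$ the mean of $V^a_t$ is $P_a(T>t)$, which is right-continuous. Hence, $Q_a$-almost surely, $V^a$ is right-continuous along $D$ at every point of $D\setminus\{\tau\}$. If exactly one of $V^0$ and $V^1$ lacks this property, we replace it by the other. If both lack it, we replace both by 1. This preserves \eqref{band}, and changes $V^a$ only on a $Q_a$-null set.

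We extend both functions to $[0,\tau]$ by right limits. Then \eqref{band} extends to all times, and so does \eqref{fit}, by bounded convergence. These modifications apply one measurable map to both distributions, which cannot decrease their overlap. We have thus obtained an explanation $(Q_0^*,Q_1^*)$ whose overlap is at least $\rho'\ge\rho$. Together with the inequality already proved, this gives \eqref{overlap}. It also shows that $\rho'=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In any model for the trial, \eqref{average}, Lemma \ref{individual} and $\ell_a\ge0$ show that $r_0(G)+r_1(G)$ is at least the proportion of null types. So that proportion is at most $1-\pi$.

Conversely, let $Q=Q_0^*\wedge Q_1^*$, which has mass $1-\pi$ by Theorem \ref{least}. If $\pi=0$, then $Q$ is the required model. Otherwise, draw independent types from $(Q_0^*-Q)/\pi$ and $(Q_1^*-Q)/\pi$. Take $(M^0,V^0)$ from the first and $(M^1,V^1)$ from the second, and call the resulting distribution $Q'$. Under $Q+\pi Q'$ the pair $(M^a,V^a)$ has the same distribution as under $Q^*_a$. So $Q+\pi Q'$ is a model for the trial, and its proportion of null types is at least $1-\pi$.
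\end{proof}

\begin{proof}[Proof of Corollary \ref{change}]
(a) For infinite bounds $r_a(G)=1-P_a(\sigma<T,\widehat A=a)$, so \eqref{stop} equals $\pi$. Given a joint distribution of the two records, put $V^a_t=I(T^a>t)$. For $s\ge T^a$, define $M^a(s)$ as $M^{1-a}(s)$ if $s<T^{1-a}$, and as 0 otherwise. This is a model for the trial, and a type is null exactly when the records agree before $T^0\wedge T^1$. By Theorem \ref{main} they disagree with probability at least $\pi$.

Conversely, take the model that attains $\pi$, and draw $T^0$ and $T^1$ independently from $V^0$ and $V^1$. The records then have the right marginals, and for null types they agree before $T^0\wedge T^1$.

(b) The individual effect is constant exactly when the two increment processes agree. Any joint distribution of the increment records extends to one of the full records, by drawing each full record from its conditional distribution given its increment record. So (a) applies.

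(c) Subtracting $b$ from $M^1$ is a one-to-one correspondence between such models and models for the residual process in which all types are null. Now apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cox}]
(a) A null Cox model has $V^0\le V^1$, and so has every null type for the bounds $(\infty,0)$. In either case $\mu^0_t\le\mu^1_t$, and this is preserved under limits.

Conversely, suppose that $\mu^0_t\le\mu^1_t$ for all $t$, and take the bounds $(\infty,0)$. For a rule $G$, let $\sigma$ be the first grid point at which it guesses 0, with $\sigma=\infty$ if there is none. Then $r_0(G)=1-P_0(\sigma<T)$ and $r_1(G)\ge P_1(\sigma<T)$. Summing over the events $\{\sigma=t_k,\ T>t_k\}$ gives $P_0(\sigma<T)\le P_1(\sigma<T)$, so \eqref{criterion} holds.

Theorem \ref{main} now gives a model with $M^0=M^1$ and $V^0\le V^1$. With an independent uniform variable $\xi$, put $T^a=\inf\{t:V^a_t\le\xi\}$, so that $T^0\le T^1$. Define a null Cox model with the same mediator by
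\[
\tilde V^0_t=I(t<T^0)+e^{-1/\sqrt\psi}\,I(T^0\le t<T^1),\qquad \tilde V^1=(\tilde V^0)^\psi .
\]
Its event time equals $T^0$ in arm 0 with probability at least $1-e^{-1/\sqrt\psi}$, and equals $T^1$ in arm 1 with probability at least $e^{-\sqrt\psi}$. Both probabilities tend to 1 as $\psi\to0$.

(b) In a null Cox model put $v=E[V^0_t\mid\bar M_t]$. By Jensen's inequality, $v\le E[V^1_t\mid\bar M_t]\le v^\psi$. So $L$ exists and $1\le L\le v^{\psi-1}$, and
\[
\int L^{1/(1-\psi)}\,\mathrm d\mu^0_t\le E[v^{-1}v\,I(v>0)]\le1 .
\]
Conversely, give the mediator history the measure $L^{1/(1-\psi)}\mu^0_t$, and on this part put $V^0_t=L^{-1/(1-\psi)}$. Give the remaining mass to types with $V^0_t=0$. Let $V^0$ equal 1 before $t$ and stay constant after $t$, and put $V^1=(V^0)^\psi$. This reproduces $\mu^0_t$ and $\mu^1_t=L\mu^0_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conf}]
Put $\omega=C^2(1/n_0+1/n_1)$. By Hoeffding's inequality, $\hat r_0+\hat r_1$ falls below its mean by more than $x$ with probability at most $\exp(-2x^2/\omega)$. Since $\sum_j1/\{j(j+1)\}=1$, a union bound gives
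\[
P(\hat\pi>\pi+x)\le\varepsilon\exp(-2x^2/\omega)\qquad\text{for all }x\ge0 .
\]
This proves the coverage statement and one half of the convergence. For the other half, enumerate the rules of all stages in the proof of Theorem \ref{least}. Since $\rho'=\rho$, for any $x>0$ one of them has $1-r_0-r_1>\pi-x$. Its term in $\hat\pi$ converges to $1-r_0-r_1$ by the law of large numbers.
\end{proof}

\begin{proof}[Proof of Proposition \ref{brown}]
We take expectations with $M=W$, and let $L_t=\exp(\theta W_t-\theta^2t/2)$ be the likelihood ratio.

Let $\delta\le2\lambda$. For a predictable guessing process $G$ put
\[
X_t=\exp\Big(-\lambda t+\delta\int_0^tI(G(s)=0)\,\mathrm ds\Big),\qquad
Y_t=L_t\exp\Big(-\lambda t+\delta\int_0^tI(G(s)=1)\,\mathrm ds\Big).
\]
With the best final guess,
\begin{align}\label{brownrisk}
r_0+r_1=E\int_0^\tau\lambda\{X_tI(G(t)\ne0)+Y_tI(G(t)\ne1)\}\,\mathrm dt+E[X_\tau\wedge Y_\tau].
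\end{align}
Write $c=c_\delta$, and let $F$ be the symmetric function on $(0,\infty)^2$ given for $x\le y$ by
\[
F(x,y)=x-u,\qquad u=cx^{1+\gamma}y^{-\gamma}.
\]
Since $c(1+2\gamma)=1$, the function $F$ is twice continuously differentiable, also across the diagonal. It has bounded first derivatives, and $(1-c)(x\wedge y)\le F\le x\wedge y$.

By It\^o's formula and the equation for $\gamma$, the drift of $F(X_t,Y_t)$ plus the integrand in \eqref{brownrisk} equals, at a point with $x\le y$,
\[
\begin{cases}
0&\text{if }G=1,\\
\lambda y-\delta\gamma u&\text{if }G=*,\\
\lambda(y-x)+\delta\{x-(1+2\gamma)u\}&\text{if }G=0.
\end{cases}
\]
All three are non-negative, because $(1+2\gamma)u\le x$ and $\delta\le2\lambda$. The case $x\ge y$ is symmetric. The stochastic integral is a martingale, so every rule has $r_0+r_1\ge F(1,1)=1-c$. Thus $\pi\le c$.

Now take $G=I(Y>X)$. Then $\log(Y/X)$ solves a stochastic differential equation with constant diffusion coefficient and bounded measurable drift, which has a strong solution \cite{zvonkin}. For this choice the expression above vanishes. Hence $\varphi(t)=E[F(X_t,Y_t)]$ satisfies $\varphi'=-\lambda E[X_t\wedge Y_t]\le-\lambda\varphi$, so that $\varphi(\tau)\le(1-c)e^{-\lambda\tau}$. The value of \eqref{brownrisk} is
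\[
1-c-\varphi(\tau)+E[X_\tau\wedge Y_\tau]\le1-c+\frac{c}{1-c}\,\varphi(\tau)\le1-c+ce^{-\lambda\tau}.
\]
A predictable process with values in $\{0,1\}$ is a limit in $\mathrm dt\otimes\mathrm dP$-measure of rules on finite grids. Their risks converge by dominated convergence, with bound $e^{\delta\tau}(1+\sup_{t\le\tau}L_t)$. This proves $\pi\ge c(1-e^{-\lambda\tau})$.

For $\delta=\infty$, formula \eqref{stop} gives $1+\pi=\sup_{\sigma\le\tau}E[e^{-\lambda\sigma}\max(1,L_\sigma)]$. We use the martingale method of \cite{beibel}. Let $\eta$ be the value of $\gamma$ at $\delta=0$. Then $N_t=e^{-\lambda t}(L_t^{1+\eta}+L_t^{-\eta})$ is a martingale with $N_0=2$. The function $\max(1,x)/(x^{1+\eta}+x^{-\eta})$ attains its maximum at $x_*$ and $1/x_*$, where $x_*^{1+2\eta}=(1+\eta)/\eta$. The maximum is
\[
H=\tfrac12\sqrt{(1+c_0)^{1+c_0}(1-c_0)^{1-c_0}} .
\]
So $1+\pi\le2H$. The first exit time of $L$ from $(1/x_*,x_*)$ is finite and $N$ is bounded up to it, so it attains the value $2H$. Truncating it at $\tau$ and rounding up to finer and finer grids shows that $1+\pi\to2H$ as $\tau\to\infty$.
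\end{proof}

\end{document}
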